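# Monge Maps from Low-Dimensional Generators: A Threshold at Two Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ideal W2GAN training recovers a Monge map when the generated distribution has a density. A generator whose latent dimension is smaller than the data dimension does not produce one. We ask whether such a generator, randomly initialized, can have a Monge map anyway. At infinite width the answer depends only on the activation. Without two square-integrable derivatives, as for ReLU, the generated distribution almost surely has a unique Monge map to every target, even with a one-dimensional latent code. Ideal training then converges to this map exponentially fast. With two such derivatives, as for tanh or GELU, there is no Monge map to any target with a density. For shallow ReLU generators of width $n$, with fixed latent dimension and large data dimension $m$, we show that the worst-case failure of the optimal plan to be a map has size $n^{-\Theta(1/m)}$.

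## 1 Introduction

An optimal plan between two distributions on $\mathbb R^m$ may split mass. When it does not, it is given by a Monge map. Brenier's theorem rules out splitting if the source has a density [5].

Leygonie et al. [13] rely on this fact in their analysis of W2GAN, a generative adversarial network whose discriminator computes the 2-Wasserstein distance. With a perfect discriminator and ideal updates, the generator moves along a geodesic and recovers the Monge map from its initial distribution to the target. Their first assumption is that every generated distribution has a density. They note that this fails for a latent space of dimension $d<m$, and suggest passing to nearby distributions that have one.

We ask what happens without that modification: *does the distribution produced by a randomly initialized low-dimensional generator have Monge maps?* It is carried by a $d$-rectifiable set, and dimension counting suggests that each of its points must spread its mass over $m-d$ directions. For wide ReLU networks this intuition is wrong.

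Our contributions are the following:

- We determine exactly which infinitely wide networks have Monge maps to every target. The condition is that the activation fails to have two square-integrable derivatives. It does not involve $d$ or $m$.
- We extend the convergence analysis of W2GAN to arbitrary initial generators. The limiting loss is at most the conditional variance of the first optimal plan.
- We bound this variance for shallow ReLU networks of width $n$. It is at most $Cn^{-c/m}$ in expectation, uniformly over targets in the unit ball, and the order $1/m$ of the exponent is optimal for fixed $d$.

## 2 Related Work

McCann [15] extended Brenier's theorem to sources that charge no small sets. Building on Zajíček [20], Gigli [8] showed that a source has a Monge map to every target exactly when it charges no graph of a difference of convex functions (a *DC hypersurface*). Aussedat [2] refined this to every codimension. These results give a criterion, but do not say which generators meet it.

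The closest result we know is due to Beiglböck, Pammer and Schrott [3]. They prove that occupation measures of nondegenerate Wiener processes meet the criterion, by showing that they charge no Lipschitz hypersurface. Our measures are concentrated on Lipschitz hypersurfaces, so that argument is unavailable, and we work with second differences instead. The splitting of mass from a smooth lower-dimensional source is familiar from transport between unequal dimensions [16]. Our negative result is a Sobolev version of it.

Arjovsky and Bottou [1] identified low-dimensional supports as a difficulty for GAN training. Yang, Li and Wang [19] showed that ReLU networks with one latent variable can approximate high-dimensional distributions, using specially constructed weights. Mérigot, Santambrogio and Sarrazin [17] analyzed the update we use when the source is a well-separated point cloud. Our description of wide networks through Hermite coefficients is that of Daniely, Frostig and Singer [6].

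## 3 Background

**Optimal plans.** All distributions have finite second moments, and $W_2^2(\mu,\nu)$ is the minimum of $\mathbb E|X-Y|^2$ over couplings. The support $\Gamma$ of an optimal plan is monotone:

$$\langle y-y',x-x'\rangle\ge0\qquad\text{for }(x,y),(x',y')\in\Gamma.\tag{1}$$

It lies in the subdifferential of a convex function $\Phi$, and $\phi=|x|^2/2-\Phi$ is a Kantorovich potential. The part of $\Gamma$ where $|y|\le R$ lies in the subdifferential of a supremum of affine functions with slopes of norm at most $R$ [18].

**Defect and regularity.** For an optimal plan $\pi$ and $(X,Y)\sim\pi$, put

$$\bar T(x)=\mathbb E[Y\mid X=x],\qquad V(\pi)=\mathbb E|Y-\bar T(X)|^2.$$

We call $V(\pi)$ the *defect*. It vanishes exactly when $\pi$ is a map. A distribution is *regular* if every optimal plan from it, to every target, has zero defect. The plan is then unique, since the average of two optimal plans is optimal.

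**Notation.** We write $\|\cdot\|$ for $L^2$ norms and $H^k$ for the Sobolev space $W^{k,2}$. The letters $c,C$ denote positive absolute constants.

## 4 Model Description

Let $1\le d<m$. The latent distribution $P_z$ is uniform on the sphere $S^d\subset\mathbb R^{d+1}$, and the target is $P_x$.

**The generator at initialization.** Consider a network with $L\ge1$ hidden layers of width $n$ and output $u^{L+1}\in\mathbb R^m$:

$$u^1=W^1z+\beta b^1,\qquad u^{l+1}=n^{-1/2}W^{l+1}\sigma(u^l)+\beta b^{l+1}.$$

Here $\beta\ge0$, and all weights and biases are independent standard Gaussians. The activation $\sigma$ is nonconstant and locally absolutely continuous, with polynomially bounded derivative.

As $n\to\infty$, the output converges in finite-dimensional distributions to a centered Gaussian field $G$ [10]. Its coordinates are independent, each with covariance $\kappa(z\cdot z')$, where $\kappa=\kappa_{L+1}$ and

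$$\kappa_1(t)=t+\beta^2,\qquad \kappa_{l+1}(t)=\beta^2+\sum_{k\ge0}s_{l,k}^2\Big(\frac{\kappa_l(t)}{\kappa_l(1)}\Big)^k.\tag{2}$$

The $s_{l,k}$ are the orthonormal Hermite coefficients of $\sigma(\sqrt{\kappa_l(1)}\,\cdot)$ [6]. We take a measurable version of $G$ and call it the *infinitely wide generator*.

The kernel has the form $\kappa(t)=\sum_kp_kt^k$, with $p_k\ge0$ summable and $\kappa$ nonconstant. Propositions 1 and 2 hold for every kernel of this form.

**The update rule.** Let $\mu_t=G_t\#P_z$, and let $\pi_t$ be any optimal plan from $\mu_t$ to $P_x$. For $0<\alpha\le1$, define

$$Y_t=\bar T_t\circ G_t,\qquad G_{t+1}=(1-\alpha)G_t+\alpha Y_t.\tag{3}$$

If the perfect discriminator $\phi_t$ is differentiable $\mu_t$-almost everywhere, then $\bar T_t(x)=x-\nabla\phi_t(x)$, and (3) is the functional update of [13]. In general, $x-\bar T_t(x)$ is a supergradient of $\phi_t$.

## 5 Recovering a Monge Map from a Low-Dimensional Generator

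The analysis has three parts:

1. We decide when the infinitely wide generator is regular.
2. We show that the initial defect controls all of training.
3. We estimate the defect at finite width.

Proofs are in the Appendix.

### 5.1 The threshold at infinite width

Write $\kappa''(1)=\sum_kk(k-1)p_k\in[0,\infty]$.

**Proposition 1.** If $\kappa''(1)=\infty$, then almost surely $(G+F)\#P_z$ is regular for every $F\in H^2(S^d;\mathbb R^m)$. In particular, $G\#P_z$ is regular.

**Proposition 2.** If $\kappa''(1)<\infty$, then almost surely the following holds. For every absolutely continuous target, every optimal plan from $G\#P_z$ gives zero mass to the graph of every Borel map.

In the second case the conditional laws of the plan have no atoms. The perfect discriminator is therefore nondifferentiable at almost every generated sample.

The condition can be read from the activation. Apply the chain rule to (2). All terms are nonnegative and all first derivatives at $1$ are positive. Hence $\kappa''(1)<\infty$ exactly when $\sum_kk^2s_{l,k}^2<\infty$ for each $l\le L$. This is the Hermite characterization of the Gaussian Sobolev space of order two, and it gives the following.

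**Corollary 1.** The infinitely wide generator is almost surely regular unless $\sigma'$ has a locally absolutely continuous version and

$$\mathbb E_{\xi\sim N(0,1)}\,\sigma''\big(\sqrt{\kappa_l(1)}\,\xi\big)^2<\infty\qquad(l=1,\dots,L).$$

In that case it almost surely has no Monge map to any absolutely continuous target.

Thus ReLU, leaky ReLU and hard-tanh give Monge maps at every depth, while tanh, GELU, SiLU and softplus do not. The activation $t_+^p$, $p\ge1$, gives Monge maps exactly when $p\le3/2$.

For all these networks $\kappa'(1)<\infty$, so $G\in H^1$ and $G\#P_z$ is carried by a $d$-rectifiable set. The ReLU measure is regular although it violates the hypotheses of both Brenier and McCann.

### 5.2 The training sequence

Write $V_t=V(\pi_t)$.

**Proposition 3.** For every $G_0\in L^2(P_z;\mathbb R^m)$, every target, and every choice of optimal plans in (3),

$$V_{t+1}+\|Y_{t+1}-Y_t\|^2\le V_t,\qquad W_2^2(\mu_t,P_x)\le(1-\alpha)^{2t}W_2^2(\mu_0,P_x)+V_0.$$

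If $V_0=0$ and $T$ is the corresponding Monge map, then

$$G_t=(1-\alpha)^tG_0+\big(1-(1-\alpha)^t\big)\,T\circ G_0.$$

Together with Proposition 1, this removes the density assumption of [13] for wide ReLU networks.

**Corollary 2.** Let $G_0$ be an infinitely wide ReLU generator, of any depth and any latent dimension $d\ge1$. Almost surely, for every target, ideal training follows the $W_2$-geodesic and $G_t$ converges exponentially fast to $T\circ G_0$.

**Remark 1.** The perturbation $F$ in Proposition 1 covers smooth skip connections. It also covers linearized parametric updates $G_{t+1}=G_t-\alpha\mathcal K(G_t-Y_t)$ whenever $\mathcal K$ maps $L^2$ into $H^2$. The bias-free ReLU tangent kernel does so, since its eigenvalues in degree $\ell$ are $O(\ell^{-d-1})$ [4]. A Monge map then exists at every iteration. We do not claim convergence of these parametric updates.

### 5.3 Deviation at finite width

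A finite ReLU network is piecewise linear, and its optimal plans can split mass. We measure this for one hidden layer:

$$G^{(n)}(z)=n^{-1/2}\sum_{i=1}^na_i\,(w_i\cdot z)_+,\qquad a_i\sim N(0,I_m),\quad w_i\sim N(0,I_{d+1}).$$

**Proposition 4.** There is a random variable $\mathcal E_n$, depending only on the weights, with

$$\mathbb E\,\mathcal E_n\le Cn^{-c/m},$$

such that almost surely $V(\pi)\le\mathcal E_n$ for every optimal plan from $G^{(n)}\#P_z$ to any target supported in the unit ball.

By Proposition 3, ideal training from $G^{(n)}$ reaches a limiting squared distance of at most $\mathcal E_n$. The dependence of the exponent on $m$ cannot be improved for the defect.

**Proposition 5.** Let $m\ge2d+2$, and let the target be uniform on the unit ball. Almost surely, every optimal plan from $G^{(n)}\#P_z$ satisfies $V(\pi)\ge\frac1{32}n^{-4d/m}$.

For fixed $d$ and $m\ge 2d+2$, the width needed for a small defect $\varepsilon$ is therefore $\varepsilon^{-\Theta(m)}$.

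## 6 Conclusion

For a wide random generator, the existence of Monge maps is decided by smoothness rather than by latent dimension. The kink of the ReLU makes the generated distribution regular, and the ideal theory of W2GAN then applies unchanged. The effect is quantitative at finite width, at a cost exponential in the data dimension. Appendix A.1 lists questions we leave open.

## A Appendix

### A.1 Remaining questions

- Does the parametric training of Remark 1 converge to the target?
- Proposition 2 concerns initialization. Can later iterates of (3) become regular when the activation is smooth?
- What is the optimal dependence on $d$ in the exponent of Proposition 4?

### A.2 A Gaussian lemma

Both positive results use the same idea. Second differences of the generator at many scales nearly cancel when averaged, yet they point in every direction.

For $X_1,\dots,X_J\in\mathbb R^m$ and $0<\gamma\le1$, put

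$$\bar X=\frac1J\sum_jX_j,\qquad f(e)=\frac1J\sum_j\langle e,X_j\rangle_+,\qquad D=\max_{|e|\le1}\big(\gamma|e|-f(e)\big)\ge0.$$

By homogeneity,

$$\gamma|e|\le f(e)+|e|D\qquad\text{for all }e\in\mathbb R^m.\tag{4}$$

We use Gaussian concentration in its standard form [9]. An $L$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\mathbb P(|F-\mathbb EF|>t)\le2e^{-t^2/2L^2}$. Consequently $\|F\|_{L^p}\le|\mathbb EF|+CL\sqrt p$.

**Lemma 1.** Let $X_j=Av_j$, where $A$ is a standard Gaussian matrix with $m$ rows. Suppose that $|v_j|\ge4\gamma$ and that the Gram matrix of the $v_j$ has operator norm at most $\Lambda$. Then $\mathbb E|\bar X|^2+\mathbb ED^2\le C\Lambda m/J$.

*Proof.* First, $\mathbb E|\bar X|^2=m|\sum_jv_j|^2/J^2\le\Lambda m/J$.

For a unit vector $e$, the function $A\mapsto f(e)$ is $\sqrt{\Lambda/J}$-Lipschitz. Its mean is $a=(2\pi)^{-1/2}J^{-1}\sum_j|v_j|\ge3\gamma/2$. Take a $1/4$-net of the unit sphere with at most $9^m$ points, and let $\Xi$ be the maximum of $|f-a|$ on the net. Concentration and a union bound give $\mathbb E\Xi^2\le C\Lambda m/J$.

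Since $f$ is sublinear, on the unit sphere we have $\max f\le\frac43(a+\Xi)$. Therefore

$$\min f\ge a-\Xi-\tfrac14\max f\ge\gamma-\tfrac43\Xi,$$

and $D\le\frac43\Xi$. ∎

### A.3 Proofs of Propositions 1–3

Let $(Z,U)$ be a uniformly random orthonormal pair in $\mathbb R^{d+1}$. Set

$$Z_h=Z\cos h+U\sin h,\qquad \Delta_hH=H(Z_h)+H(Z_{-h})-2H(Z).$$

Each $Z_h$ has law $P_z$, and $(Z,Z_h)$ is exchangeable. The next lemma combines monotonicity with the basic identity for exchangeable pairs [12].

**Lemma 2.** Let $H\in L^2(P_z;\mathbb R^m)$, and let $\pi$ be an optimal plan from $H\#P_z$. Given $(Z,U)$, draw $Y$ from $\pi(\cdot\mid H(Z))$. Put $\bar Y=\bar T\circ H$ and $e=Y-\bar Y(Z)$. Then

$$\mathbb E\langle e,\Delta_hH\rangle_+\le-2\,\mathbb E\langle\bar Y(Z),\Delta_hH\rangle.$$

*Proof.* Let $q_h=\langle\bar Y(Z_h)-\bar Y(Z),H(Z_h)-H(Z)\rangle$. Averaging (1) over conditional laws gives, almost surely,

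$$q_h\ge0,\qquad\langle\bar Y(Z_h)-Y,H(Z_h)-H(Z)\rangle\ge0.$$

The second inequality says $\langle e,H(Z_h)-H(Z)\rangle\le q_h$. Adding the same inequality for $-h$ yields $\langle e,\Delta_hH\rangle_+\le q_h+q_{-h}$.

By exchangeability, $\mathbb Eq_h=-2\mathbb E\langle\bar Y(Z),H(Z_h)-H(Z)\rangle$. The lemma follows. ∎

**Proof of Proposition 1.** Let $S_k$ be a simple random walk. Since $\cos^k\theta=\mathbb E\cos(\theta S_k)$, we can write $\kappa(\cos\theta)=\sum_{\ell\ge0}c_\ell\cos\ell\theta$ with $c_\ell\ge0$. Moreover,

$$\sum_\ell\ell^4c_\ell=\sum_kp_k\,\mathbb ES_k^4=\sum_kp_k(3k^2-2k)=\infty.$$

Define $f_h=\big(2\sqrt{c_\ell}\,(1-\cos\ell h)\big)_\ell\in\ell^2$. For fixed $(Z,U)$, corresponding coordinates of $\Delta_hG$ and $\Delta_{h'}G$ have covariance $\langle f_h,f_{h'}\rangle$.

Fatou's lemma gives $|f_h|/h^2\to\infty$ as $h\to0$, while each entry of $f_h$ is $O(h^2)$. Hence $f_h/|f_h|$ tends weakly to zero. For each $J$ we can therefore choose $h_1,\dots,h_J$ successively so that $v_j=f_{h_j}/|f_{h_j}|$ satisfy

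$$|\langle v_i,v_j\rangle|\le1/J\quad(i\ne j),\qquad h_j^2/|f_{h_j}|\le1/J.$$

Put $X_j=\Delta_{h_j}G/|f_{h_j}|$ and $\varepsilon_J=\|D\|+\|\bar X\|$, with norms taken over $(Z,U)$. Lemma 1, with $\gamma=1/4$ and $\Lambda=2$, gives $\mathbb E\varepsilon_J\le C\sqrt{m/J}$. By Fatou's lemma, $\liminf_J\varepsilon_J=0$ almost surely.

Fix a realization with this property. Let $F\in H^2$, and let $\pi$ be any optimal plan from $(G+F)\#P_z$. Taylor's formula along great circles and density of smooth functions give $\|\Delta_hF\|\le C_Fh^2$. Hence $\|\Delta_{h_j}F\|/|f_{h_j}|\le C_F/J$.

Apply Lemma 2 to $H=G+F$ at each $h_j$, divide by $|f_{h_j}|$, and average over $j$. Combining the result with (4) gives

$$\tfrac14\mathbb E|e|\le\|e\|\|D\|+2\|\bar Y\|\|\bar X\|+\big(\|e\|+2\|\bar Y\|\big)C_F/J.$$

The right side tends to zero along a subsequence. Thus $e=0$ and $V(\pi)=0$. ∎

**Proof of Proposition 2.** The field has the law of $\sum_k\sqrt{p_k}\,P_k$, where the $P_k$ are independent Gaussian polynomials with covariance $(z\cdot z')^kI_m$. Along a great circle, the first and second derivatives of a coordinate of $P_k$ have variances $k$ and $3k^2-2k$. So the series converges in mean square in $H^2$.

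At almost every point, $DG$ is an $m\times d$ matrix of independent Gaussians with variance $\kappa'(1)>0$. Hence, almost surely, $G\in H^2$ and $DG$ has rank $d$ almost everywhere. Fix such a realization.

An $H^2$ function agrees with a $C^2$ function outside a set of arbitrarily small measure [14], and their derivatives agree almost everywhere on the coincidence set. Up to a null set, the sphere is therefore covered by countably many Borel sets $E$ with two properties:

- $E$ lies inside a coordinate ball and $G=g$ on $E$, where $g$ is $C^2$ near the closed ball.
- After permuting output coordinates, $Dg^\top=(B_1,B_2)$, where the $d\times d$ block $B_1$ is invertible on the closed ball.

Suppose that an optimal plan $\pi$ charges the graph of a Borel map $T$. Couple $Z\sim P_z$ with $Y$ so that $(G(Z),Y)\sim\pi$. For some $E$ and $R$, the event

$$\mathcal A=\{Z\in E,\ Y=T(g(Z)),\ |Y|\le R\}$$

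has positive probability. Let $\Phi$ be a supremum of affine functions with slopes of norm at most $R$, whose subdifferential contains $\Gamma\cap\{|y|\le R\}$.

The function $u=\Phi\circ g$ is semiconvex, being a supremum of functions with uniformly bounded Hessians. By Alexandrov's theorem and [7, 3.1.8], $\nabla u$ is Lipschitz on each of countably many sets that cover almost all of the ball. Intersect $E$ with one of them, keeping $\mathbb P(\mathcal A)>0$.

On $\mathcal A$, the function $u-\langle Y,g\rangle$ has a minimum at $Z$. Writing $Y=(Y',Y'')\in\mathbb R^d\times\mathbb R^{m-d}$, we obtain $Y=\Theta(Z,Y'')$, where

$$\Theta(z,y'')=\big(B_1(z)^{-1}(\nabla u(z)-B_2(z)y''),\ y''\big).$$

This map is Lipschitz on $E\times\{|y''|\le R\}\subset\mathbb R^m$. On $\mathcal A$, the pair $(Z,Y'')$ lies on the graph of a Borel function of $Z$. That graph is Lebesgue null because $m>d$, and so is its Lipschitz image. The law of $Y$ thus charges a null set and is not absolutely continuous. ∎

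**Proof of Proposition 3.** Let $M=\int|y|^2dP_x$, so that $V_t=M-\|Y_t\|^2$. Draw $Y$ from $\pi_t(\cdot\mid G_t(Z))$. For any $H\in L^2$, the coupling $(H(Z),Y)$ gives

$$W_2^2(H\#P_z,P_x)\le\|H-Y_t\|^2+V_t=\|H\|^2-2\langle H,Y_t\rangle+M,\tag{5}$$

with equality for $H=G_t$. It follows that

$$\langle G_t,Y_{t+1}-Y_t\rangle\le0\le\langle G_{t+1},Y_{t+1}-Y_t\rangle.$$

By (3), $\langle Y_t,Y_{t+1}-Y_t\rangle\ge0$. Hence $\|Y_{t+1}\|^2\ge\|Y_t\|^2+\|Y_{t+1}-Y_t\|^2$, which is the first claim.

Let $L_t=W_2^2(\mu_t,P_x)$. Taking $H=G_{t+1}$ in (5) gives

$$L_{t+1}\le(1-\alpha)^2(L_t-V_t)+V_t\le(1-\alpha)^2L_t+\big(1-(1-\alpha)^2\big)V_0.$$

Induction proves the second claim. If $V_0=0$, the first claim forces $Y_t=Y_0=T\circ G_0$ for all $t$, and (3) gives the formula for $G_t$. ∎

### A.4 Proof of Proposition 4

We restrict the generator to a great circle. We then show that the oscillation of the optimal plan contracts by a constant factor over each block of $O(m)$ dyadic scales.

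**A deterministic estimate.** Let $g:\mathbb R\to\mathbb R^m$ be Lipschitz and piecewise $C^1$. Let $\mathcal Y(t)$ be nonempty subsets of the unit ball, with a Borel selection $y(t)$, such that

$$\langle y-y',g(t)-g(t')\rangle\ge0\qquad\text{for }y\in\mathcal Y(t),\ y'\in\mathcal Y(t').$$

For $I=(z-r,z+r)$, write $\mathcal Y(I)=\bigcup_{t\in I}\mathcal Y(t)$ and define

$$\omega(z,r)=\operatorname{diam}\mathcal Y(I),\qquad\tau(z,r)=r^{-1/2}\sup_{y,y'\in\mathcal Y(I),\ s\in I}\langle y-y',g'(s)\rangle.$$

Derivatives are taken only where they exist. Fix $J\ge2$, and put

$$\mathcal P=\omega+\tau/J,\qquad\delta=2^{-4J},\qquad h_j=r2^{-J-j}\quad(1\le j\le J).$$

With $\Delta_hg(t)=g(t+h)+g(t-h)-2g(t)$, define

$$X_j(\zeta)=h_j^{-3/2}\Delta_{h_j}g(\zeta),\qquad N(\zeta)=(\delta r)^{-1/2}\operatorname*{osc}_{(\zeta-3\delta r,\ \zeta+3\delta r)}g',$$

$$\ell_r(\zeta)=\frac{16}\gamma\Big(|\bar X(\zeta)|+D(\zeta)+\frac{N(\zeta)}J+J2^{-J/2}\Big).$$

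The function $\ell_r$ depends on $g$ but not on $\mathcal Y$.

**Lemma 3.** If $\zeta$ is uniform on $[z-r/2,z+r/2]$, then $\mathbb E\,\mathcal P(\zeta,\delta r)\le\mathcal P(z,r)\,\mathbb E\,\ell_r(\zeta)$.

*Proof.* Replacing $g$ by $r^{-3/2}g(z+r\,\cdot)$, we may take $z=0$ and $r=1$. Write $\omega,\tau$ for the values at $(0,1)$, and $\omega',\tau'$ for those at $(\zeta,\delta)$. For $y,y'\in\mathcal Y(I)$ and $s,t\in I$,

$$|\langle y-y',g(s)-g(t)\rangle|\le\tau|s-t|.\tag{6}$$

Set $q_h(t)=\langle y(t+h)-y(t),g(t+h)-g(t)\rangle\ge0$ and $p(t)=\langle y(t)-y(0),g(t)-g(t-h)\rangle$. Then

$$q_h(t)=p(t+h)-p(t)-\langle y(t)-y(0),\Delta_hg(t)\rangle.$$

Let $\xi$ be uniform on an interval of length one in $[-3/4,3/4]$, and let $|h|\le1/8$. By (6), $|p|\le\tau|h|$ at the points involved. The average of $p(\xi+h)-p(\xi)$ reduces to two boundary integrals of length $|h|$, so

$$\mathbb Eq_h(\xi)\le-\mathbb E\langle y(\xi)-y(0),\Delta_hg(\xi)\rangle+2h^2\tau.\tag{7}$$

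*Bound on $\omega'$.* Let $|t-\zeta|<\delta$, $y\in\mathcal Y(t)$ and $e=y-y(\zeta)$. Monotonicity between $t$ and $\zeta+h$, together with (6), gives

$$\langle e,g(\zeta+h)-g(\zeta)\rangle\le q_h(\zeta)+\delta\tau.$$

Adding the cases $h=\pm h_j$, we get

$$f(e)\le S:=\frac1J\sum_jh_j^{-3/2}\big(q_{h_j}(\zeta)+q_{-h_j}(\zeta)+2\delta\tau\big).$$

By (4), $\omega'\le2(S+\omega D)/\gamma$. We have $h_j^{1/2}\le2^{-J/2}$ and $\delta h_j^{-3/2}\le2^{-J}$, so (7) gives $\mathbb ES\le2\omega\,\mathbb E|\bar X|+6\cdot2^{-J/2}\tau$. Therefore

$$\mathbb E\omega'\le\gamma^{-1}\big(4\omega\,\mathbb E|\bar X|+2\omega\,\mathbb ED+12\cdot2^{-J/2}\tau\big).\tag{8}$$

*Bound on $\tau'$.* Put $a=\zeta-\delta$ and $b=\zeta+\delta$. Take $s\in(a,b)$ and $y,y'\in\mathcal Y((a,b))$. Every chord slope of $g$ in $[a,b]$ is within $\delta^{1/2}N$ of $g'(s)$.

By monotonicity, $\langle y-y(b),g'(s)\rangle$ and $\langle y(a)-y',g'(s)\rangle$ are each at most $\omega\delta^{1/2}N$. Also,

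$$\langle y(b)-y(a),g'(s)\rangle\le q_{2\delta}(a)/(2\delta)+\omega\delta^{1/2}N.$$

Summing the three bounds gives $\delta^{1/2}\tau'\le q_{2\delta}(a)/(2\delta)+3\omega\delta^{1/2}N$. Since $|\Delta_{2\delta}g(a)|\le2\delta^{3/2}N$, inequality (7) with $\xi=a$ yields

$$\mathbb E\tau'\le4\omega\,\mathbb EN+4\delta^{1/2}\tau.\tag{9}$$

Add (8) to $1/J$ times (9), and use $\omega\le\mathcal P$ and $\tau\le J\mathcal P$. ∎

**The network on a great circle.** Fix an orthonormal pair $(Z,U)$, and write $(w_i\cdot Z,w_i\cdot U)=\rho_i(\cos\theta_i,\sin\theta_i)$. With $\psi=(\cos)_+$,

$$g(t):=G^{(n)}(Z_t)=n^{-1/2}\sum_ia_i\rho_i\,\psi(t-\theta_i),\qquad\psi''=-\psi+\sum_{k\in\mathbb Z}\delta_{\pi/2+k\pi}.\tag{10}$$

Let $\eta=n^{-1}\sum_i\rho_i^2\delta_{\theta_i}$, a measure on the circle. Divide the circle into $Q=\lceil6\pi n^{1/4}\rceil$ equal arcs. The $\eta$-mass of each has mean $2/Q$ and variance at most $8/(nQ)$.

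By Chebyshev's inequality, all these masses lie in $[1/Q,3/Q]$ except with probability $Cn^{-1/2}$. Call this the *good event*. On it,

$$c|I|\le\eta(I)\le C|I|\qquad\text{for every arc with }|I|\ge n^{-1/4}.\tag{11}$$

Condition on weights $w_i$ in the good event. The remaining randomness is the Gaussian matrix $A=(a_1,\dots,a_n)$. For a function $\chi$ on the circle, let $[\chi]=(n^{-1/2}\rho_i\chi(\theta_i))_i$, so that $|[\chi]|=\|\chi\|_{L^2(\eta)}$.

Say that $\chi$ *has scale* $h\in[n^{-1/4},1]$ if

$$|\chi|\le h^{-1/2}\mathbf 1_B+6h^{1/2},$$

where $B$ is a union of two arcs of length $6h$. By (11), functions of scales $h'\le h$ have inner product at most $C(h'/h)^{1/2}$ in absolute value. By Schur's test, every family with distinct dyadic scales has a Gram matrix of norm at most $C$.

We record three consequences of (10), for scales at least $n^{-1/4}$.

1. We have $X_j(\zeta)=A[\chi]$ with $\chi=h_j^{-3/2}\Delta_{h_j}\psi(\zeta-\cdot)$. The function $\Delta_h\psi$ differs by at most $h^2$ from a tent of height $h$ at each kink. So $\chi$ has scale $h_j$, and $\chi\ge h_j^{-1/2}/4$ on an arc of length $h_j$. Thus $|[\chi]|\ge4\gamma$ for an absolute constant $\gamma\in(0,1]$, which we now fix.

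2. $N(\zeta)$ is a supremum of quantities $|A[\chi]|$, where $\chi=(\delta r)^{-1/2}(\psi'(s-\cdot)-\psi'(t-\cdot))$ has scale $\delta r$.

3. On an interval $I$ with $n^{-1/4}\le|I|\le1$, each neuron has at most one kink. The increments of $g'$ are partial sums of independent centered jumps, minus an integral of $g$. Doob's inequality, (11) and $\mathbb E_A|g(t)|\le C\sqrt m$ give $\mathbb E_A\operatorname{osc}_Ig'\le C\sqrt{m|I|}$. Hence $\mathbb E_AN\le C\sqrt m$. Since $g'$ has mean zero over a period, also $\mathbb E_A\|g'\|_\infty\le C\sqrt m$.

**The product of the contraction factors.** Let $r_k=\delta^k$ and $K=\lfloor\log_2n/(16J)\rfloor$, so that $r_K\ge n^{-1/4}$. If $K=0$, take $\mathcal E_n=4$; this suffices once $J$ is chosen of order $m$ below. Otherwise fix any points $\zeta_0,\dots,\zeta_{K-1}$, and put

$$\Sigma=\frac1K\sum_{k<K}\ell_{r_k}(\zeta_k).$$

Lemma 1 and items 1 and 3 give $\mathbb E_A\Sigma\le C\sqrt{m/J}$.

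Change $A$ by a matrix $H$. Each of $|\bar X|$ and $D$ changes by at most $J^{-1}\sum_j|H[\chi_j]|$, and $N$ changes by at most $\sup_\chi|H[\chi]|$. Across all $k$, these terms involve $K(J+1)$ distinct dyadic scales. The Gram bound and Cauchy–Schwarz show that $\Sigma$ changes by at most

$$\frac C{KJ}\sqrt{K(J+1)}\,\|H\|_{\mathrm{HS}}\le\frac C{\sqrt{KJ}}\|H\|_{\mathrm{HS}}.$$

Gaussian concentration now gives $\|\Sigma\|_{L^K}\le C\sqrt{m/J}$. Choose $J=C_1m$, with $C_1$ a sufficiently large absolute integer. The arithmetic–geometric mean inequality yields

$$\mathbb E_A\prod_{k<K}\ell_{r_k}(\zeta_k)\le\mathbb E_A\Sigma^K\le4^{-K}.\tag{12}$$

**Iteration.** Let $z_0$ be uniform on $[0,2\pi)$. Given $z_k$, let $z_{k+1}$ be uniform on $[z_k-r_k/2,z_k+r_k/2]$. Every $z_k$ is uniform modulo $2\pi$. Let $\lambda_k(z_k)>0$ be the average of $\ell_{r_k}$ over that interval, and put $\Pi=\prod_{k<K}\lambda_k(z_k)$.

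For fixed $z_0,\dots,z_{K-1}$, the quantity $\Pi$ is an average of products of the form (12). Hence $\mathbb E_A\mathbb E_z\Pi\le4^{-K}$.

Now take any optimal plan to a target in the unit ball. Its support $\Gamma$ is compact and projects onto $G^{(n)}(S^d)$. The sets $\mathcal Y(t)=\{y:(g(t),y)\in\Gamma\}$ are thus nonempty and monotone, and their lexicographic minima form a Borel selection.

By Lemma 3, the sequence $\mathcal P(z_k,r_k)/\prod_{i<k}\lambda_i(z_i)$ is a supermartingale. It starts at a value at most $2+2\|g'\|_\infty/J$. Since $\operatorname{diam}\mathcal Y(z_K)\le\mathcal P(z_K,r_K)$, Cauchy–Schwarz gives

$$\frac1{2\pi}\int_0^{2\pi}\big(\operatorname{diam}\mathcal Y(t)\big)^{1/2}dt\le\Big[\big(2+2\|g'\|_\infty/J\big)\,\mathbb E_z\Pi\Big]^{1/2}=:\mathcal R(Z,U).$$

The right side does not depend on the target. A second application of Cauchy–Schwarz gives $\mathbb E_A\mathcal R\le C2^{-K}\le Cn^{-c/m}$.

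Set $\mathcal R=1$ off the good event, and define $\mathcal E_n=4\,\mathbb E_{Z,U}\mathcal R$. The defect is at most the mean squared diameter of the fibers of $\Gamma$, and each diameter is at most $2$. Averaging over great circles therefore gives $V(\pi)\le\mathcal E_n$. Finally,

$$\mathbb E\,\mathcal E_n\le Cn^{-c/m}+Cn^{-1/2},$$

which proves the proposition. ∎

### A.5 Proof of Proposition 5

The hyperplanes $w_i^\perp$ cut $\mathbb R^{d+1}$ into at most $M=2n^d$ cones [11], and $G^{(n)}$ is linear on each. Its image therefore lies in $M$ linear subspaces $E_i$ of dimension $d+1$. Let $P_i$ be the orthogonal projection onto $E_i$, and put $k=m-d-1$. Then $k\ge m/2\ge2$.

Let $(X,Y)\sim\pi$, so that $Y\in\partial\Phi(X)$ for a finite convex $\Phi$. If $X\in E_i$, then $X$ is a subgradient at $P_iY$ of the conjugate of $\Phi|_{E_i}$. A convex function has at most one subgradient at almost every point, and $P_iY$ has a density. Hence, on $\{X\in E_i\}$, we have $\bar T(X)=F_i(P_iY)$ almost surely, for some Borel function $F_i$.

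Write $B^j$ for the unit ball of $\mathbb R^j$. Integrating first over $E_i^\perp$, and using $B^{d+1}\times B^k\subset\sqrt2\,B^m$, we get

$$\mathbb P\big(|Y-\bar T(X)|\le t\big)\le M\,\frac{|B^{d+1}|\,|B^k|}{|B^m|}\,t^k\le M2^{m/2}t^k.$$

Choose $t$ so that the last expression equals $1/2$. Then

$$V(\pi)\ge\frac{t^2}2=\frac12\,2^{-m/k}(4n^d)^{-2/k}\ge\frac1{32}\,n^{-4d/m}.\qquad∎$$
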